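# The Price of Depth in Trained Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many layers of a large language model barely change its hidden state. Sun et al. (2025) call this the Curse of Depth, attribute it to variance growth under Pre-Layer Normalization (Pre-LN), and propose a rescaling as the remedy. In this paper, we prove a sharp limit on what such remedies can achieve. Consider a causal Transformer of width $d$ with any residual multipliers and any mixture of pre- and post-normalization. Let $M$ bound its input–output Jacobian, let its hidden states have stable rank at least $r$, and let $\mathcal I$ be the relative entropy of its trained weights with respect to Gaussian weights. Under boundedness conditions, and for a centered nonlinear Lipschitz activation, the hidden state can turn through a constant angle only $O(\log M+\mathcal I/(dr))$ times, however many layers there are. Both terms are attained up to constants. The theorem holds at finite width, and for $r$ proportional to $d$ it remains informative up to a small constant number of nats per parameter. We also prove that, up to the same information term, effective depth is comparable to the logarithm of the variance growth, and that Pre-LN spends it in the early layers.

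## 1 Introduction

Long runs of layers in modern language models produce nearly parallel hidden states and can often be pruned at little cost (Gromov et al., 2024; Men et al., 2024). Sun et al. (2025) trace this to the growing variance of the Pre-LN residual stream. They propose LayerNorm Scaling (LNS), which damps block $\ell$ by $1/\sqrt\ell$. Like Mix-LN (Li et al., 2024), it aims at a network in which every layer matters and gradients remain moderate.

Can normalization achieve this aim? The analysis of Sun et al., like most signal propagation theory, assumes independent random weights. The curse, however, is observed after training, when the weights may depend on each other arbitrarily. We allow arbitrary dependence and measure it by relative entropy.

**The Price of Depth.** Let the effective depth $\mathcal K$ be the largest sum of squared angular distances over a partition of the $L$ sublayers into consecutive runs. Our main result is

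$$
\mathcal K\le C\Big(\log M+\frac{\mathcal I}{dr}+\frac{\mu^2L}{r}\Big), \tag{1}
$$

where $\mu$ is the Gaussian mean of the activation. The last term vanishes for odd activations and for the gated units considered here. An effective depth proportional to $L$ therefore requires exponentially large gradients, hidden states of bounded rank, or $\Omega(dr)$ nats per layer.

**The Role of Normalization.** Up to constants and the last two terms of (1), effective depth equals an explicit number attached to the architecture. It is of order $L$ for Post-LN, $\log L$ for Pre-LN, and $\log\log L$ for LNS. The whole deep half of a Pre-LN network receives only a constant share.

**The Role of Variance.** In the same sense, effective depth equals the logarithm of the variance growth. Suppressing that growth cannot by itself increase the order of the effective depth.

**Lifting the Curse.** We construct networks attaining each of the first two terms of (1). One is a Pre-LN network with bounded variance and bounded gradients in which every feed-forward sublayer is effective. Thus the cost of an effective layer in a stable network is $\Theta(dr)$ nats.

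## 2 Measuring the Curse of Depth

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

**Models:** An input sequence $\xi$ is drawn, independently of the weights, from a fixed distribution. This need not be the training distribution. At each position the embedding $x_0\in\mathbb R^d$ has unit norm. Put $u_\ell=x_\ell/|x_\ell|$. For $\ell=1,\dots,L$, with $L$ even,

$$
y_\ell=x_{\ell-1}+a_\ell W_\ell h_\ell,\qquad x_\ell=y_\ell\quad\text{or}\quad x_\ell=y_\ell/|y_\ell|. \tag{2}
$$

A *scheme* specifies the multipliers $a_\ell\ge0$ and which sublayers use the second, post-normalized, option.

Odd sublayers are causal multi-head attention. Here $V_\ell,W_\ell\in\mathbb R^{d\times d}$. Each head averages its own coordinates of $V_\ell u_{\ell-1}/\sqrt d$ over the visible positions with softmax weights, and $h_\ell$ concatenates the results. Queries and keys are unrestricted.

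Even sublayers are feed-forward networks (FFNs) with $m\ge d$ neurons:

$$
h_\ell=m^{-1/2}\big(\phi(V_{\ell,i}u_{\ell-1})\big)_{i\le m},\qquad V_{\ell,i}\in\mathbb R^{q\times d},\quad W_\ell\in\mathbb R^{d\times m}.
$$

The matrix $V_\ell$ stacks the $V_{\ell,i}$, and $q\in\{1,2\}$. For attention we set $m=d$.

The activation $\phi:\mathbb R^q\to\mathbb R$ is Lipschitz, is $C^1$ outside a closed null set, and is not affine. Examples are ReLU, GELU, tanh, and SwiGLU with symmetrically clamped inputs. For a standard Gaussian $Z$, put

$$
\mu=\mathbb E\phi(Z),\qquad v^2=\operatorname{Var}\phi(Z),\qquad b^2=\mathbb E|\nabla\phi(Z)|^2 .
$$

The Gaussian Poincaré inequality is strict for non-affine functions, so $b>v>0$.

**Training:** Let $\gamma$ be a reference law under which the entries of all $V_\ell$ and $W_\ell$ are independent $N(0,1)$ and $N(0,1/d)$ variables, respectively. This is fan-in initialization in the scaling of (2). All other parameters are independent of these under $\gamma$ and have any law. The trained parameters have an arbitrary law $\nu$ with

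$$
\mathcal I=\mathrm{KL}(\nu\,\|\,\gamma)<\infty .
$$

Expectations are over $\nu$ and $\xi$, and $\mathbb E_\xi$ averages over the input only.

**Evaluation Metric:** Fix a position. Let $\theta(j,k)$ be the angle between $u_j$ and $u_k$, which is $\pi$ times the angular distance used by Sun et al. Define

$$
\mathcal K(j,k)=\max_{j=\ell_0<\dots<\ell_p=k}\ \sum_{i=1}^p\mathbb E\,\theta(\ell_{i-1},\ell_i)^2,\qquad \mathcal K=\mathcal K(0,L).
$$

The maximum over partitions gives credit both to large individual updates and to small updates that accumulate.

## 3 Analysis of the Curse of Depth after Training

**Preliminaries.** The relative step of a sublayer is $t_\ell=a_\ell/|x_{\ell-1}|$. The log variance growth is

$$
G(j,k)=\sum_{j<\ell\le k}\mathbb E\log\frac{|y_\ell|^2}{|x_{\ell-1}|^2}.
$$

Without post-normalization it equals $\mathbb E\log(|x_k|^2/|x_j|^2)$.

Set $Q_0=1$ and $Q_\ell=Q_{\ell-1}+a_\ell^2$, resetting $Q_\ell$ to $1$ after each post-normalization. The *clock* of the scheme is

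$$
\mathcal T=\sum_{\ell=1}^L\log(1+s_\ell),\qquad s_\ell=a_\ell^2/Q_{\ell-1}.
$$

| Scheme | $a_\ell$ | Post-normalized sublayers | Order of $\mathcal T$ |
|---|---|---|---|
| Post-LN | $1$ | all | $L$ |
| Mix-LN | $1$ | a fixed initial fraction | $L$ |
| DeepNorm skip weight | $L^{-1/4}$ | all | $\sqrt L$ |
| Pre-LN | $1$ | none | $\log L$ |
| LNS | $\lceil\ell/2\rceil^{-1/2}$ | none | $\log\log L$ |
| Depth-$\mu$P | $L^{-1/2}$ | none | $1$ |

For attention and ReLU blocks, LNS is exactly such a multiplier. For other activations, its row describes the variant of Sun et al. that scales the branch output.

Finally, let $J=\partial u_L/\partial x_0$ at the first position. It is a block of the full input–output Jacobian, so any operator norm bound on the latter also bounds $\|J\|$.

### 3.1 Arbitrary Normalization Schemes

**Assumption 3.1.** There are $\Lambda\ge1$ and $r\in[1,d]$ such that the following hold almost surely, at every position and sublayer.

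(a) The quantities $\|W_\ell\|$, $\|V_\ell\|/\sqrt m$, $|h_\ell|$, $t_\ell$ and $|x_{\ell-1}|/|y_\ell|$ are at most $\Lambda$. For odd $\ell$, $t_\ell\le\Lambda t_{\ell+1}$.

(b) $\|\mathbb E_\xi\,u_\ell u_\ell^\top\|\le1/r$ for $0\le\ell\le L$.

For the schemes in the table, the last condition in (a) follows from the others after enlarging $\Lambda$. Condition (b) says that the normalized states have stable rank at least $r$. It always holds with $r=1$.

Positive constants $c,C,C',d_0$ depend only on $\phi$ and $\Lambda$, and we assume $d\ge d_0$. Put

$$
\mathcal E=\frac{\mathcal I}{dr}+\frac{\mu^2L}{r}.
$$

We write $A\lesssim B$ if $A\le CB+C'\mathcal E$, and $A\approx B$ if both $A\lesssim B$ and $B\lesssim A$.

**Lemma 3.2.** *Under Assumption 3.1, at every position and for all even $j<k$,*

$$
\mathcal K(j,k)\approx\sum_{j<\ell\le k}\mathbb E\,t_\ell^2\approx G(j,k).
$$

*Moreover, $\mathcal K\approx\mathcal T$.*

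When $\mathcal E=o(L)$, effective depth is therefore of order $L$ exactly when $G(0,L)$ is of order $L$. In this regime, exponential variance growth accompanies effective layers.

One might then choose a scheme with a fast clock. Our main theorem gives the cost of doing so.

**Theorem 3.3.** *Under Assumption 3.1, for every scheme and every depth,*

$$
\mathbb E\log\|J\|\ge c\,\mathcal T-C\mathcal E .
$$

*Consequently, if $M\ge1$ and $\mathbb E\log\|J\|\le\log M$, then (1) holds at every position.*

The proofs are in Appendices A.2 and A.3. Sun et al. aim for a Jacobian norm that grows linearly in $L$. By Theorem 3.3, this allows an effective depth of only $O(\log L+\mathcal E)$. The theorem also applies far from initialization. If $r$ is proportional to $d$, $\mathcal I\le\delta Ld^2$ and $M\le e^{\delta L}$, then $\mathcal K/L=O(\delta+1/d)$.

The main difficulty is that training can cheaply contract any single tangent direction. We therefore follow the volume of a tangent subspace whose dimension is proportional to $d$. For small steps, its squared volume grows at a rate of about $b^2t^2$ per dimension, while the squared norm of the state grows at a rate of about $v^2t^2$. Closing this gap costs order $d^2$ nats through the volume, or order $dr$ nats through the norm, per unit of the clock.

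### 3.2 Pre-LN Transformers

**Theorem 3.4.** *Suppose Assumption 3.1 holds, there is no post-normalization, and $a_\ell\le1$. For even $k$ with $0<k<L$,*

$$
\mathcal K(0,k)\approx\log Q_k,\qquad \mathcal K(k,L)\lesssim1+\log(Q_L/Q_k).
$$

The proof is in Appendix A.4. For Pre-LN, $Q_k=k+1$. The first half of the network has effective depth at least $c\log L-C\mathcal E$, while the second has at most $C(1+\mathcal E)$.

If the deep half is cut into $p$ runs, at least half of them have mean squared angle at most $C(1+\mathcal E)/p$. For bounded $\mathcal E$, runs of length proportional to $L$ thus leave the direction of the state almost unchanged. This is the criterion by which Gromov et al. (2024) select layers to prune.

## 4 Lifting the Curse

### 4.1 Sharpness of the Bound

**Theorem 4.1.** *Let $\phi(z)=\max(-1,\min(z,1))$, so that $\mu=0$, and let $m=d$ be a power of two. Let $1\le r\le cd$, $M\ge C$ and $\mathcal I_0\ge L$. There are a scheme, an input distribution and a law $\nu$ satisfying Assumption 3.1 with an absolute $\Lambda$, such that $\|J\|\le M$, $\mathcal I\le\mathcal I_0$, and*

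$$
\mathcal K\ge c\min\Big\{L,\ \log M+\frac{\mathcal I_0}{dr}\Big\}.
$$

*Furthermore, Pre-LN with attention switched off admits a law with $\mathcal I\le CLdr$ for which every FFN turns the state by more than $70^\circ$, all $|x_\ell|$ lie in $[0.9,1.1]$, and $\partial x_L/\partial x_0=I$ on the data.*

The proof is in Appendix A.5. Since always $\mathcal K\le\pi^2L$, Theorems 3.3 and 4.1 determine the largest effective depth up to a constant factor in this setting. The last statement also shows that, after training, an identity Jacobian does not imply an identity map.

### 4.2 Consequences for Training

Assumption 3.1 need not hold for every training run. Fix a position. Let $\mathcal G_K$ be the set of individual networks that satisfy (a) and (b), have $\mathbb E_\xi\log\|J\|\le\log M$, and have effective depth at least $K$, computed with $\mathbb E_\xi$.

**Corollary 4.2.** *If $L\le dr$, $M\ge1$ and $K\ge C(1+\log M+\mu^2L/r)$, then for every law $\nu$,*

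$$
\gamma(\mathcal G_K)\le e^{-cdrK},\qquad \nu(\mathcal G_K)\le\frac{C(\mathcal I+1)}{drK}.
$$

The proof is in Appendix A.6. Two standard bounds on $\mathcal I$ make it concrete.

**Noisy and Bayesian Training.** Let $\mathcal L\ge0$ be a loss and let $\pi\propto e^{-\beta\mathcal L}\gamma$. Start from $\gamma$ and run any Markov dynamics that preserves $\pi$, such as Langevin dynamics with weight decay. Data processing gives $\mathrm{KL}(\nu\|\pi)\le\mathrm{KL}(\gamma\|\pi)$. Hence $\mathcal I\le\beta\,\mathbb E_\gamma\mathcal L$ at all times, and also for $\nu=\pi$. For the Bayesian posterior on $N$ tokens, $\beta=N$ and $\mathcal L$ is the mean log loss. Reaching $\mathcal G_K$ with constant probability then requires $N=\Omega(drK/\mathbb E_\gamma\mathcal L)$ tokens, under every scheme.

**Arbitrary Optimizers with Final Noise.** Take $\gamma$ Gaussian and use coordinates in which it is standard. Initialize with variance $1-\sigma^2$, let any algorithm move the parameters by $\Delta$, and add independent Gaussian noise of variance $\sigma^2$. Convexity of relative entropy gives $\mathcal I\le\mathbb E|\Delta|^2/(2\sigma^2)$.

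## 5 Related Work

**Ineffective Layers.** Our question and the angular metric come from Gromov et al. (2024) and Sun et al. (2025). Muhtar et al. (2026) extend the variance analysis to sparse models, again under independence assumptions. Srivastava and Kanan (2026) find empirically that greater variance growth can accompany better depth scaling, which agrees in direction with Lemma 3.2. Gahtan et al. (2026) study a different notion of effective depth, based on representation similarity.

**Signal Propagation and Normalization.** The tension between collapse and gradient explosion is well known at initialization (Poole et al., 2016; Yang and Schoenholz, 2017; Labatie, 2019). The closest conceptual predecessor is Philipp et al. (2017). They relate explosion to collapse through entropy and Jacobian determinants, and explain that skip connections help by diluting nonlinearity. De and Smith (2020) identify the bias of normalized residual blocks toward the identity, and Doshi et al. (2023) derive power laws for Jacobians. Everett (2026) relates normalization placement to branch-to-skip ratios and rank at initialization. Our clock resembles the view of normalization as speed regulation in Karagodin et al. (2025). DeepNorm and Depth-$\mu$P are due to Wang et al. (2024) and Yang et al. (2024). To our knowledge, a trade-off for arbitrarily dependent trained weights, with the sharp cost $dr$, is new.

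**Tools.** We use Talagrand's (1996) transport inequality through a sequential coupling in the style of Marton (1996). Tangent volumes are a classical tool for Lyapunov exponents (Newman, 1986). Measuring training by relative entropy follows PAC-Bayes theory (McAllester, 1999).

## 6 Conclusion

A normalization scheme supplies effective depth only at the cost of gradients exponential in that depth. In a network with high-rank states, any further effective depth must be paid for with information in the weights, at $\Theta(dr)$ nats per unit. Pre-LN supplies a logarithmic amount and spends it early.

## Appendix A. Proofs of the Theorems

We use two standard inequalities.

- **Transport (Talagrand).** Any law $P$ can be coupled with the standard Gaussian law $P_0$ so that $\mathbb E|X-X_0|^2\le2\,\mathrm{KL}(P\|P_0)$.
- **Change of measure (Donsker–Varadhan).** For any laws $P$ and $P_0$, $\mathbb E_PF\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^F$.

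### A.1 Estimates for One Sublayer

Let $\mathcal F_\ell$ be generated by all parameters except $V_k,W_k$ for $k\ge\ell$. Let $\mathcal I_\ell$ be the expected relative entropy of the law of $(V_\ell,W_\ell)$ given $\mathcal F_\ell$, with respect to its Gaussian reference law. Put

$$
\varepsilon_\ell=\frac{\mathcal I_\ell}{dr}+\frac{\mu^2}{r},\qquad \tau_\ell=\mathbb E\,t_\ell^2 .
$$

The chain rule gives $\sum_\ell\varepsilon_\ell\le\mathcal E$.

Fix a sublayer and a position, and drop the index $\ell$. Write

$$
u=u_{\ell-1},\qquad f=tWh,\qquad z=\langle u,f\rangle .
$$

Then $u_\ell=(u+f)/|u+f|$, $|f|\le Ct\le C$ and $|u+f|\ge1/\Lambda$. Call a quantity *predictable* if it is a function of $\mathcal F_\ell$ and $\xi$.

Apply the transport inequality to $V$ given $\mathcal F_\ell$, and then to $W$ given $(\mathcal F_\ell,V)$, using conditionally independent couplings. We obtain reference Gaussian matrices $V^0,W^0$. Here $V^0$ is independent of $\mathcal F_\ell$, and $W^0$ is independent of $(\mathcal F_\ell,V,V^0)$. The differences $\Delta_V=V-V^0$ and $\Delta_W=W-W^0$ satisfy

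$$
\mathbb E|\Delta_V|^2+d\,\mathbb E|\Delta_W|^2\le2\mathcal I_\ell. \tag{3}
$$

Average over $\xi$ first and use Assumption 3.1(b). For every $j$, including $j=\ell$, this gives

$$
\mathbb E|\Delta_W^\top u_j|^2\le2\varepsilon,\qquad \mathbb E|\Delta_Vu|^2/m\le2\varepsilon. \tag{4}
$$

At the first position, attention is an FFN with the identity activation. For such a sublayer we read $\mu=0$ and $v=b=1$, keeping $\varepsilon_\ell$ as defined.

**Lemma A.1.** *Let $w\in[-1,1]$ be predictable and let $\tau^w=\mathbb E|w|t^2$.*

1. *For $j<\ell$, $|\mathbb E\,w\langle u_j,f\rangle|\le C\sqrt{\tau^w\varepsilon}$.*
2. *$\mathbb E|w|z^2\le C\tau^w/d+C\varepsilon$.*
3. *For an FFN, $\mathbb E|w||f|^2\ge c\tau^w-C\varepsilon$.*
4. *For an FFN, or for attention at the first position, $\mathbb E\log|u+f|^2\le\mathbb E\log(1+v^2t^2)+C\sqrt{\tau\varepsilon}$.*

*Proof.* Write $\langle u_j,f\rangle=t\langle u_j,W^0h\rangle+t\langle\Delta_W^\top u_j,h\rangle$. Given $(\mathcal F_\ell,V,\xi)$, the first term has mean zero and variance $t^2|h|^2/d$. Parts 1 and 2 follow from (4) and Cauchy–Schwarz.

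For the other parts, let $h^0$ be $h$ computed with $V^0$. Put $e=m^{-1/2}(1,\dots,1)$, $g=h^0-\mu e$ and $f^0=tW^0g$. Then

$$
f-f^0=t\big[\Delta_Wg+W(h-h^0)+\mu We\big]. \tag{5}
$$

We have $\mathbb E[|g|^2\mid\mathcal F_\ell,\xi]=v^2$. By (4) and the Lipschitz property, $\mathbb E|h-h^0|^2\le C\varepsilon$.

*Part 3.* Replacing $t$ by $\sqrt{|w|}\,t$, we may take $w=1$. Use tildes for a second independent input, and let $\rho=\langle u,\tilde u\rangle$. Given $\mathcal F_\ell$ and both inputs, $\langle g,\tilde g\rangle$ is an average of $m$ independent terms, so its variance is at most $C/m$. By the Hermite expansion, its mean is $\sum_{j\ge1}c_j\rho^j$, where $c_j\ge0$ and $\sum_jc_j=v^2$. This mean is at most $c_1\rho+v^2\rho^2$, and at most $v^2|\rho|$ in absolute value.

Assumption 3.1 gives

$$
\mathbb E\,t^2\tilde t^2\rho^2\le C\tau/r,\qquad \mathbb E\,t^2\tilde t^2\rho=\mathbb E|\mathbb E_\xi t^2u|^2\le C\tau/r .
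$$

Since $m\ge r$, the quantities $S=\mathbb E_\xi t^2gg^\top$ and $\bar g=\mathbb E_\xi t^2g$ therefore satisfy

$$
\mathbb E|S|^2+\mathbb E|\bar g|^2\le C\tau/r .
$$

Both are independent of $W^0$, so multiplying them by $W^0$ preserves their mean squared norms.

Now pair (5) with $f^0$. The three resulting expectations are

$$
\mathbb E\langle W^0S,\Delta_W\rangle,\qquad \mathbb E\langle f^0,tW(h-h^0)\rangle,\qquad \mu\,\mathbb E\langle W^0\bar g,We\rangle .
$$

By (3) and Cauchy–Schwarz, each has absolute value at most $C\sqrt{\tau\varepsilon}$. Since $\mathbb E|f^0|^2=v^2\tau$, we obtain $(\mathbb E|f|^2)^{1/2}\ge v\sqrt\tau-C\sqrt\varepsilon$. This proves Part 3.

*Part 4.* We have $|u+f|=\langle u_\ell,u+f\rangle\le|u+f^0|+\langle u_\ell,f-f^0\rangle$. Apply (4) and Assumption 3.1(b) to the output $u_\ell$ in (5). This gives $\mathbb E|\langle u_\ell,f-f^0\rangle|\le C\sqrt{\tau\varepsilon}$.

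Let $R=\sqrt{1+v^2t^2}\ge1$. Then $\mathbb E[|u+f^0|\mid\mathcal F_\ell,\xi]\le R$. Taking expectations in $\log|u+f|\le\log R+|u+f|/R-1$ finishes the proof. ∎

### A.2 Proof of Lemma 3.2

Let $\tau=\sum_{j<\ell\le k}\tau_\ell$. By Assumption 3.1(a), the FFNs account for a constant fraction of $\tau$. Summing Lemma A.1 over the window gives

$$
\sum\mathbb E|f|^2\approx\tau,\qquad \sum\mathbb Ez^2\le C\tau/d+C\mathcal E,\qquad \sum|\mathbb Ez|\le C\sqrt{\tau\mathcal E}. \tag{6}
$$

**Variance growth.** Pointwise,

$$
2z+c|f|^2-Cz^2\le1-|u+f|^{-2}\le\log|u+f|^2\le2z+|f|^2 . \tag{7}
$$

For the first inequality, write $|u+f|^2=(1+z)^2+(|f|^2-z^2)$. If $|z|\le1/2$, its inverse is at most $1-2z+Cz^2-c(|f|^2-z^2)$. If $|z|>1/2$, all other terms are bounded and $Cz^2$ absorbs them. The remaining inequalities are $1-1/x\le\log x\le x-1$.

For $d\ge d_0$, (6) and (7) give $G(j,k)\approx\tau$.

**Angles.** We have $\theta(\ell-1,\ell)^2\ge\sin^2\theta(\ell-1,\ell)\ge c(|f|^2-z^2)$. The finest partition thus gives $\tau\lesssim\mathcal K(j,k)$.

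Conversely, $u_\ell-u=f-zu+O(|f|^2)$. For $i<\ell$, use Lemma A.1(1) with the weights $1$ and $\langle u_i,u\rangle$ to obtain

$$
|\mathbb E\langle u_i,u_\ell-u_{\ell-1}\rangle|\le C(\tau_\ell+\varepsilon_\ell).
$$

Summing, and using $\theta^2\le\frac{\pi^2}{2}(1-\cos\theta)$, yields

$$
\mathbb E\,\theta(i,i')^2\le C\sum_{i<\ell\le i'}(\tau_\ell+\varepsilon_\ell).
$$

The right side is additive over any partition, so $\mathcal K(j,k)\lesssim\tau$.

**The clock.** Now take $(j,k)=(0,L)$. With $w=|x_{\ell-1}|^2/(|x_{\ell-1}|^2+Q_{\ell-1})$, Lemma A.1(1) gives

$$
\mathbb E\log\frac{|y_\ell|^2+Q_{\ell-1}+a_\ell^2}{|x_{\ell-1}|^2+Q_{\ell-1}}\le\mathbb E\,w(2z+|f|^2+t^2)\le C\min\{\tau_\ell,\log(1+s_\ell)\}+C\varepsilon_\ell . \tag{8}
$$

Here we used $wt^2\le\min\{t^2,s_\ell,\Lambda^2\}$.

Cut the network after each post-normalization. Every segment starts with $|x|=Q=1$. The logarithms in (8) therefore telescope on a segment to

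$$
\log\frac{|y|^2+Q}{2}\ge\tfrac12\log|y|^2+\tfrac12\log Q,
$$

where $y$ and $Q$ are the final values before resetting. Summing over segments gives $G(0,L)+\mathcal T\lesssim\min\{\tau,\mathcal T\}$. Since $G(0,L)\ge c\tau-C\mathcal E$, both $\mathcal T\lesssim\tau$ and $\tau\lesssim\mathcal T$ follow. ∎

### A.3 Proof of Theorem 3.3

We first bound negative moments of a determinant, and then apply the bound to tangent volumes.

**Lemma A.2.** *Let $O\in\mathbb R^{d\times k}$ have orthonormal columns, let $B\in\mathbb R^{m\times k}$, and let $W\in\mathbb R^{d\times m}$ have independent $N(0,1/d)$ entries. If $p>0$ and $\kappa=(d-k-1-2p)/d>0$, then*

$$
\mathbb E\det\big((O+WB)^\top(O+WB)\big)^{-p}\le\det(I+\kappa B^\top B)^{-p}.
$$

*Proof.* Let $X$ be Brownian motion in dimension $d-k+1$, started at a unit vector. Fix $s\ge0$ and $\delta>0$, and put $H_a=|X_a|^2+\kappa d(s-a)+\delta$ for $0\le a\le s$. By Itô's formula, $H_a^{-p}$ has drift

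$$
2p(p+1)H_a^{-p-1}\big(|X_a|^2/H_a-1\big)\le0 .
$$

It is bounded, so it is a supermartingale. Letting $\delta\downarrow0$ gives

$$
\mathbb E|X_s|^{-2p}\le(1+\kappa ds)^{-p}. \tag{9}
$$

After a rotation on the right, $B$ has orthogonal columns, with norms $\beta_i$. The columns of $WB$ are then independent Gaussian vectors. Add them to the columns $o_i$ of $O$ one at a time.

At step $i$, let $\Pi$ project onto the orthogonal complement of the other $k-1$ current columns. Conditionally on earlier steps, the Gram determinant is multiplied by a copy of $|X_s|^2$, where $s=\beta_i^2/(d|\Pi o_i|^2)\ge\beta_i^2/d$. In particular, it stays positive almost surely. Applying (9) at each step proves the lemma. ∎

#### A.3.1 Evolution of a Tangent Volume

Work at the first position. Since $\nu\ll\gamma$, the network is almost surely differentiable at the input. Let $n=\lfloor\eta d\rfloor$, with $\eta$ a small constant chosen below.

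Choose, as a measurable function of $u_0$, an orthonormal frame $D_0\in\mathbb R^{d\times n}$ perpendicular to $u_0$. Put $D_\ell=(\partial x_\ell/\partial x_0)D_0$ and

$$
A_\ell=\frac{\det\big([x_\ell,D_\ell]^\top[x_\ell,D_\ell]\big)}{|x_\ell|^{2(n+1)}} .
$$

This is the Gram determinant of $(\partial u_\ell/\partial x_0)D_0$. It is therefore unchanged by post-normalization, and

$$
A_0=1,\qquad A_L\le\|J\|^{2n}. \tag{10}
$$

Take a QR factorization $[x_{\ell-1},D_{\ell-1}]=[u,P]R$, and let $\Psi=(\partial h/\partial u)P\in\mathbb R^{m\times n}$. The frame $P$ is predictable. Differentiating (2) gives, for a predictable vector $\alpha\in\mathbb R^n$,

$$
\big[y_\ell,(\partial y_\ell/\partial x_0)D_0\big]=YR,\qquad Y=[u,P]+WB,\qquad B=t[h,\Psi-h\alpha^\top].
$$

Hence

$$
A_\ell/A_{\ell-1}=\det(Y^\top Y)\,|u+f|^{-2(n+1)}. \tag{11}
$$

By Lemma A.2 and absolute continuity, $A_\ell>0$ almost surely. This justifies the factorization inductively.

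Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $\Psi$. They are at most $C$. The matrix $B$ differs from $t[0,\Psi]$ by rank at most one, so interlacing gives

$$
\det(I+\kappa B^\top B)\ge\prod_{i=2}^n(1+\kappa t^2\sigma_i^2).
$$

Condition on $(\mathcal F_\ell,V,\xi)$. Apply Lemma A.2 with $k=n+1$ and $p=\eta d$, so that $1-4\eta\le\kappa\le1$ for $d\ge2/\eta$. Changing measure to the conditional law of $W$ and averaging yields

$$
\mathbb E\log\det(Y^\top Y)\ge\mathbb E\sum_{i=2}^n\log(1+\kappa t^2\sigma_i^2)-\frac{\mathcal I_\ell}{\eta d}.
$$

The function $\log(1+x)$ is $1$-Lipschitz on $[0,\infty)$, and $r\le d$. Therefore

$$
\frac1n\mathbb E\log\det(Y^\top Y)\ge\mathbb E\log(1+b^2t^2)-C\Big(\eta+\frac1n\Big)\tau_\ell-C\,\mathbb E\frac{t^2}{n}\sum_i|\sigma_i-b|-C_\eta\varepsilon_\ell . \tag{12}
$$

#### A.3.2 Singular Values of the Branch

Row $i$ of $\sqrt m\,\Psi$ is $\nabla\phi(V_iu)^\top V_iP$. Define $\Psi^0$ in the same way using $V^0$.

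Condition on $(\mathcal F_\ell,\xi)$. Since $P\perp u$, the variables $V_i^0u$ and $V_i^0P$ are independent. The rows of $\sqrt m\,\Psi^0$ are thus independent, with second moment matrix $b^2I$ and fourth norm moment at most $Cn^2$. It follows that

$$
\mathbb E\Big[\frac1n\sum_i(\sigma_i(\Psi^0)-b)^2\Big]\le\frac{\mathbb E|\Psi^{0\top}\Psi^0-b^2I|^2}{nb^2}\le C\eta, \tag{13}
$$

conditionally on $(\mathcal F_\ell,\xi)$.

Let $\omega_\zeta(x)$ be the supremum of $|\nabla\phi(x')-\nabla\phi(x)|^2$ over points $x'$ within distance $\zeta$ of $x$ and outside the exceptional null set. Dominated convergence gives $\mathbb E\,\omega_\zeta(Z)\to0$ as $\zeta\to0$. Because $\nabla\phi$ is bounded,

$$
|\nabla\phi(V_iu)-\nabla\phi(V_i^0u)|^2\le\omega_\zeta(V_i^0u)+C\zeta^{-2}|(V_i-V_i^0)u|^2 .
$$

The variable $\chi_i=|V_i^0P|^2/n$ has conditional mean $q$ and variance $2q/n$. Subtracting the rows of $\Psi^0$ from those of $\Psi$, we obtain

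$$
\frac{|\Psi-\Psi^0|^2}{n}\le\frac{C|\Delta_V|^2}{mn}+\frac{C|\Delta_Vu|^2}{m\zeta^2}+\frac Cm\sum_i\big(\omega_\zeta(V_i^0u)+|\chi_i-q|\big).
$$

Mirsky's inequality states that $\sum_i(\sigma_i(\Psi)-\sigma_i(\Psi^0))^2\le|\Psi-\Psi^0|^2$. Together with (3), (4) and (13), it gives

$$
\mathbb E\frac{t^2}{n}\sum_i(\sigma_i-b)^2\le C\big(\eta+\mathbb E\,\omega_\zeta(Z)+n^{-1/2}\big)\tau_\ell+C_{\eta,\zeta}\varepsilon_\ell . \tag{14}
$$

#### A.3.3 Summing over Depth

Fix $\delta>0$. Choose $\eta$ and $\zeta$ small, and then $d_0$ large. Combine (11), (12), (14) and Lemma A.1(4), using Cauchy–Schwarz and Young's inequality. The result is

$$
\frac1n\mathbb E\log\frac{A_\ell}{A_{\ell-1}}\ge\mathbb E\log\frac{1+b^2t_\ell^2}{1+v^2t_\ell^2}-\delta\tau_\ell-C_\delta\varepsilon_\ell .
$$

The change of measure also shows that each logarithm on the left has an integrable negative part, so these inequalities can be summed.

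For attention, the first term on the right is zero. For an FFN it is at least $c\tau_\ell$, because $b>v$ and $t_\ell\le\Lambda$. This $c$ does not depend on $\delta$. The FFNs account for a constant fraction of $\sum_\ell\tau_\ell$. Taking $\delta$ small and using (10), we get

$$
2\,\mathbb E\log\|J\|\ge c\sum_\ell\tau_\ell-C\mathcal E .
$$

Lemma 3.2 at the first position gives $\mathcal T\lesssim\sum_\ell\tau_\ell$, which proves the first claim. At every position it gives $\mathcal K\lesssim\mathcal T$, which proves (1). ∎

### A.4 Proof of Theorem 3.4

The first claim is Lemma 3.2 for the first $k$ sublayers. For the second, put $\rho_\ell=Q_\ell/|x_\ell|^2$ and $\Phi_\ell=\log(1+\rho_\ell)$. We show that $\mathbb E\Phi_k\le C(1+\mathcal E)$.

Let $w_\ell=\rho_{\ell-1}/(1+\rho_{\ell-1})$. By (7),

$$
\Phi_\ell-\Phi_{\ell-1}\le w_\ell\Big(\frac{1+s_\ell}{|u+f|^2}-1\Big)\le Cs_\ell+w_\ell\big(-2z-c|f|^2+Cz^2\big).
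$$

Since $\rho_\ell\ge c\rho_{\ell-1}$, we have $w_\ell t_\ell^2\le Cw_{\ell+1}t_{\ell+1}^2$ for odd $\ell$. Hence, for even $\ell$, Lemma A.1 gives

$$
\mathbb E\Phi_{\ell+2}-\mathbb E\Phi_\ell\le\sum_{i=\ell+1}^{\ell+2}\big(Cs_i-c\,\mathbb E\,w_it_i^2+C\varepsilon_i\big).
$$

For both values of $i$,

$$
w_it_i^2=s_i\frac{\rho_{i-1}^2}{1+\rho_{i-1}}\ge cs_i\frac{\rho_\ell^2}{1+\rho_\ell}\ge cs_i(\Phi_\ell-1).
$$

Writing $s=s_{\ell+1}+s_{\ell+2}\le2$ and taking $c\le1/2$, we obtain

$$
\mathbb E\Phi_{\ell+2}\le(1-cs)\,\mathbb E\Phi_\ell+Cs+C(\varepsilon_{\ell+1}+\varepsilon_{\ell+2}).
$$

Induction from $\Phi_0=\log2$ gives $\mathbb E\Phi_k\le C(1+\mathcal E)$. Finally, (8) yields

$$
G(k,L)\le\mathbb E\log\frac{|x_L|^2+Q_L}{|x_k|^2+Q_k}+\mathbb E\Phi_k\lesssim1+\log\frac{Q_L}{Q_k},
$$

and Lemma 3.2 completes the proof. ∎

### A.5 Proof of Theorem 4.1

Use $n=\lceil2r\rceil$ equally likely one-token inputs with fixed orthonormal embeddings. Let $X$ and $U$ be the $d\times n$ matrices of current states and normalized states. Assumption 3.1(b) holds whenever $\|U\|^2\le2$.

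Set $a_\ell=1$ in $K\le L/2$ FFNs and $a_\ell=0$ elsewhere. We build $\nu$ one sublayer at a time by conditioning the Gaussian law. Conditioning on an event of probability $P$ costs $\log(1/P)$ in relative entropy. In inactive sublayers we impose only the operator norm bounds, at a cost of at most $\log2$ each. The random matrix estimates below are Theorems 4.4.5 and 4.6.1 of Vershynin (2018).

**Paying with gradients.** Use post-normalization. We maintain $\|\Gamma-I\|\le1/2$ for $\Gamma=U^\top U$.

The rows of $\phi(VU)$ are independent and centered. They are uniformly sub-Gaussian by Gaussian concentration. Their covariance is $v^2\sum_{j\ge1}p_j\Gamma^{\circ j}$, where $\circ j$ denotes the entrywise power, $p_j\ge0$, $\sum_jp_j=1$ and $p_1<1$.

Let $F=W\phi(VU)/\sqrt d$. With probability at least $1/2$, the weight bounds hold and

$$
\|U^\top F\|+\Big\|F^\top F-v^2\sum_jp_j\Gamma^{\circ j}\Big\|\le C\sqrt{n/d}.
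$$

Condition on this event. Since $\Gamma-I$ has zero diagonal, $\|\Gamma^{\circ j}-I\|=\|(\Gamma-I)^{\circ j}\|\le2^{-j}$. After the columns of $U+F$ are normalized, the new Gram matrix is therefore within

$$
\frac12-\frac{v^2(1-p_1)}{4(1+v^2)}+C\sqrt{n/d}\le\frac12
$$

of $I$. The cosine of each turning angle is $(1+v^2)^{-1/2}+O(\sqrt{n/d})\le1-c$. Thus

$$
\mathcal K\ge cK,\qquad \|J\|\le C^K,\qquad \mathcal I\le L\log2 .
$$

**Paying with information.** Use no post-normalization. Choose $E_0,E_1\in\mathbb R^{d\times n}$ with $2n$ orthonormal columns in total, where $E_0$ contains the embeddings. Choose $S\in\{\pm1\}^{d\times n}$ with $S^\top S=dI$, using a Hadamard matrix. After $j$ active FFNs we maintain

$$
\|X-E_{j\bmod2}\|\le0.1 .
$$

The singular values of $U$ then lie in $[9/11,11/9]$.

At the next active FFN, condition $V$ on three requirements:

- All entries of $VU-2S$ lie in $[-\frac12,\frac12]$.
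- $\|VU-2S\|\le C\sqrt d$.
- $V$ has norm at most $C\sqrt d$ on the orthogonal complement of the range of $U$.

The allowed values of $VU$ have Lebesgue measure at least $1/2$, by the norm bound for a matrix with independent uniform entries. The density of $VU$ on this set is at least $e^{-Cdn}$. The third requirement is independent of the others and has probability at least $1/2$. The cost is therefore at most $Cdn$.

Every neuron is now saturated on every input. The feature matrix is $H=S/\sqrt d$, which has orthonormal columns, and the branch has zero derivative.

Let $E$ be the next target frame. Condition $W$ on $\|WH-(E-X)\|\le0.1$, and on having norm at most $C$ on the orthogonal complement of the range of $H$. The matrix $WH$ has independent $N(0,1/d)$ entries. Shifting and then rescaling its density gives

$$
\Pr\big(\|WH-(E-X)\|\le0.1\big)\ge e^{-d|E-X|^2/2}\,40^{-dn}\Pr(\|WH\|\le4)\ge e^{-Cdn}.
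$$

The invariant is thus preserved at cost $Cdn$, and Assumption 3.1 holds. The states before and after an active FFN have cosine at most $0.21/0.81$, so their angle exceeds $70^\circ$. We obtain

$$
\mathcal K\ge K,\qquad \partial x_L/\partial x_0=I,\qquad \|J\|\le10/9,\qquad \mathcal I\le L\log2+CKdr .
$$

Taking the largest admissible $K$ in the better of the two constructions proves the first claim. Taking $K=L/2$ in the second proves the last claim. ∎

### A.6 Proof of Corollary 4.2

Write $\mathcal G_K$ as a union of at most $2^L$ sets, one for each partition that can witness effective depth $K$. For each such set $A$ of positive measure, apply Theorem 3.3 to $\gamma(\cdot\mid A)$, whose relative entropy is $\log(1/\gamma(A))$. The lower bound on $K$ gives $\gamma(A)\le e^{-cdrK}$. The factor $2^L$ is absorbed because $L\le dr$ and $K\ge C$.

The second claim follows from the change of measure inequality with $F=\log(1/\gamma(\mathcal G_K))\,\mathbf 1_{\mathcal G_K}$. ∎

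## Appendix B. Limitations

**Range of the Bound.** The constants are not optimized. Inequality (1) gives no restriction once $\mathcal I$ exceeds a constant multiple of $Ldr$, and Theorem 4.1 shows that this is unavoidable. Heavily trained models with strongly anisotropic states may lie in that range. We do not bound $\mathcal I$ for noiseless Adam.

**Scope of Architectures.** We treat one residual stream with scalar multipliers and Lipschitz activations. Unclamped SwiGLU, learned post-normalization gains and multiple streams are not covered. The gradient bound uses the first position. If that position always holds the same token, the bound applies only with $r=1$. Lemma 3.2 and Theorem 3.4 need the rank condition only at the position being measured.

**Notion of Effectiveness.** We measure changes of representation. The theorems make no claim about loss, and they do not contradict the perplexity gains reported for LNS.
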